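\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\Sh}{\mathrm{S}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\fcomp}{\mathrm{comp}^{\mathrm{full}}}
\newcommand{\ann}{\mathrm{ann}}
\newcommand{\esi}{\trianglelefteq}

\title{A Short Proof of the Shtarkov--Rademacher Complexity Bound,\\ without the Variance Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"unwald and Mehta derive their excess risk bounds from two main results. The first is an identity relating annealed excess risk to a complexity of Shtarkov type. The second, which carries the difficulty, bounds the normalized maximum likelihood (NML) complexity by a Rademacher complexity plus a variance term. Its proof rests on Talagrand's concentration inequality. We give a self-contained proof of about one page, consisting of an inequality for a single outcome and a three-line induction. The only tools are Jensen's inequality and the mean value theorem. The resulting bound is stronger than the original: the variance term disappears, the diameter and Lipschitz assumptions are not needed, and the constant $3$ becomes $e^\eta$ at learning rate $\eta$. We also prove the identity and the passage to excess risk.
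\end{abstract}

\section{Introduction}

This note makes three contributions to the theory of \citet{GM}, henceforth GM:
\begin{enumerate}[label=(\Alph*)]
\item Their bound on NML complexity in terms of Rademacher complexity is proved without any concentration inequality.
\item The variance term in that bound is shown to be unnecessary.
\item The bound is extended to penalized estimators.
\end{enumerate}
All three concern the marked link in the following chain, in which each quantity is controlled by the one to its right:
\[
\text{excess risk}\;\leftarrow\;\text{annealed excess risk}\;\leftarrow\;\comp_\eta(\F)
\;\overset{\star}{\leftarrow}\;\E[T_n]\;\leftarrow\;\rad_n(\G).
\]
Here $\comp_\eta(\F)$ is the NML complexity of a model $\F$ at learning rate $\eta$, $T_n$ is the supremum of the centered empirical process over a class $\G$ of loss differences, and $\rad_n$ is Rademacher complexity. The second link is GM's first main result, and it is a rewriting of the definitions. The last two links form their second main result, which is our main target. For losses that differ by at most $1/2$, and for $\eta\le1$, it states that
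\begin{equation}\label{eq:GM}
\comp_\eta(\F)\;\le\;3\E[T_n]+n\eta\sigma^2\;\le\;6n\,\rad_n(\G)+n\eta\sigma^2 ,
\end{equation}
where $\sigma=eL\varepsilon$, $L$ is the Lipschitz constant of the loss, and $\varepsilon$ is the $L_2(P)$ diameter of $\F$.

\paragraph{Problem A: Avoiding Talagrand's Inequality}
GM prove the first inequality of \eqref{eq:GM} in three stages. Following \citet{OH}, they discard a Kullback--Leibler (KL) term from each log-likelihood ratio, which leaves the exponential moment of $T_n$. They bound this moment with Bousquet's (\citeyear{Bousquet}) form of the inequality of \citet{Talagrand}. Finally, they change measure to estimate the variance appearing in that inequality. Most of the work is in the cited result, whose proof needs tensorization of entropy, a modified logarithmic Sobolev inequality, and the integration of a differential inequality.

We use none of these stages. If the KL terms are kept, every likelihood ratio has mean one. This allows us to replace the log-likelihood ratio of one outcome by a multiple of its centered version at no additive cost (Lemma~\ref{lem:one}). Doing so $n$ times proves the theorem.

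\paragraph{Problem B: Removing the Variance Term}
Since no replacement has an additive cost, we arrive at
\[
\comp_\eta(\F)\;\le\;e^{\eta}\E[T_n]\;\le\;2e^\eta n\,\rad_n(\G)
\]
for every $\eta>0$ and for models of any diameter (Theorem~\ref{thm:main}). This is a counterpart, for bounded losses, of a Gaussian inequality of \citet{McMullen} and \citet{Vitale}, whose meaning for universal coding was explained by \citet{Mourtada}.

\paragraph{Problem C: Penalized Estimators}
The induction attaches an arbitrary offset to each predictor. Taking the offsets to be penalties gives a bound on the Shtarkov integral of penalized empirical risk minimization, a quantity that GM introduce but do not estimate.

\paragraph{Additional Features and Limitations}
A Bernstein-type version of Talagrand's upper tail inequality follows from our argument in a few lines. We claim no new proof of GM's first main result, and include its short verification for completeness. We also do not reprove the chaining estimates with which GM evaluate $\E[T_n]$ for particular classes; neither main result uses them. GM's proof of \eqref{eq:GM} assumes $\eta\le1$, although their statement does not display this condition. Proposition~\ref{prop:sharp} shows that some such restriction is necessary.

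\paragraph{Contents}
Section~\ref{sec:def} gives the definitions and Section~\ref{sec:first} treats the identity. The new proof is in Section~\ref{sec:proof}, which can be read directly after Section~\ref{sec:simple}. Section~\ref{sec:app} contains lower bounds and applications, and Section~\ref{sec:disc} compares the argument with earlier ones.

\section{The Complexity Notion}\label{sec:def}

\subsection{Preliminaries}
All definitions in this section are GM's. The data $Z^n=(Z_1,\dots,Z_n)$ are i.i.d.\ from a distribution $P$ on $\Z$, with density $p$ relative to a measure $\nu$. A predictor $f\in\F$ incurs loss $\ell_f(z)$, and $f^*\in\F$ minimizes the risk. The excess loss is $R_f:=\ell_f-\ell_{f^*}$. We put $R_f(z^n):=\sum_iR_f(z_i)$ and write $r_f:=\E_P[R_f(Z)]\ge0$ for the excess risk. The standing assumption is
\begin{equation}\tag{A1}\label{A1}
|\ell_f-\ell_g|\le\tfrac12\qquad\text{for all }f,g\in\F .
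\end{equation}
It is required outside a single null set, which we delete from $\Z$. Like GM, we take all functions that occur, including suprema over $\F$, to be measurable. For countable $\F$, the common null set and the measurability of suprema are automatic.

\subsection{The Complexity Measure, Simple Case}\label{sec:simple}
Fix $\eta>0$. Each $f$ determines a distribution $Q_f$ with density
\[
q_f(z):=\frac{p(z)\,e^{-\eta R_f(z)}}{\E_P[e^{-\eta R_f(Z)}]},\qquad q_f(z^n):=\prod_{i=1}^nq_f(z_i).
\]
The \emph{Shtarkov integral} and the \emph{maximal} (or NML) \emph{complexity} are
\[
\Sh(\F):=\int_{\Z^n}\sup_{f\in\F}q_f(z^n)\,d\nu^n(z^n),\qquad
\comp_\eta(\F):=\eta^{-1}\log\Sh(\F).
\]
The number $\log\Sh(\F)$ is the minimax log-loss regret of $\{q_f\}$ \citep{Shtarkov}. For a subset of $\F$ we use the same definitions with the same densities $q_f$.

\subsection{The Complexity Measure, General Case}
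An estimator $\hat\Pi$ maps each sample to a distribution $\hat\Pi\mid z^n$ on $\F$. A \emph{luckiness function} is a map $w:\Z^n\times\F\to[0,\infty)$. With $C(f):=\E_P[e^{-\eta R_f(Z^n)}]$, set
\begin{align*}
\Sh(\F,\hat\Pi,w)&:=\E_P\exp\Bigl(-\E_{f\sim\hat\Pi\mid Z^n}\bigl[\eta R_f(Z^n)+\log C(f)-\log w(Z^n,f)\bigr]\Bigr),\\
\fcomp_\eta(\F,\hat\Pi,w,z^n)&:=\E_{f\sim\hat\Pi\mid z^n}\bigl[R_f(z^n)-\eta^{-1}\log w(z^n,f)\bigr]+\eta^{-1}\log\Sh(\F,\hat\Pi,w).
\end{align*}
The second definition presupposes $0<\Sh(\F,\hat\Pi,w)<\infty$.

\section{First Main Result: From Complexity to Excess Risk}\label{sec:first}

The \emph{annealed excess risk} of $f$ is $\ann_\eta(f):=-\eta^{-1}\log\E_P[e^{-\eta R_f(Z)}]$. Following GM, we write $U\esi_\lambda V$ for $\E_P[e^{\lambda(U-V)}]\le1$, and $U\esi^*_\lambda V$ when equality holds. Either relation gives $\E U\le\E V$, as well as $U\le V+\lambda^{-1}\log(1/\delta)$ with probability at least $1-\delta$.

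\begin{theorem}[GM]\label{thm:first}
For all $\hat\Pi$ and $w$ as above,
\[
\E_{f\sim\hat\Pi\mid Z^n}[\ann_\eta(f)]\;\esi^*_{n\eta}\;\tfrac1n\,\fcomp_\eta(\F,\hat\Pi,w,Z^n).
\]
\end{theorem}
\begin{proof}
Let $D$ be the exponent in the definition of $\Sh(\F,\hat\Pi,w)$, so that this integral is $\E_P e^D$. By independence, $\log C(f)=-n\eta\,\ann_\eta(f)$. Hence the left side minus the right side, multiplied by $n\eta$, equals $D-\log\E_P e^D$. The exponential of this variable has mean one.
\end{proof}

The \emph{$\beta$-Bernstein condition}, for $\beta\in[0,1]$ and $B>0$, requires $\E_P[R_f^2]\le Br_f^\beta$ for all $f$. Under it, a standard second-order estimate \citep[compare][]{vanErven} turns annealed risk into actual risk.

\begin{corollary}\label{cor:risk}
Assume the $\beta$-Bernstein condition. Let $\gamma>0$ and $\eta=\frac12\min\{\gamma^{1-\beta}/B,\,1\}$. Then
\[
\E_{f\sim\hat\Pi\mid Z^n}[r_f]\;\esi_{n\eta/2}\;\tfrac2n\,\fcomp_\eta(\F,\hat\Pi,w,Z^n)+\gamma .
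\]
For an empirical risk minimizer (ERM) $\hat f$, one has $r_{\hat f}\esi_{n\eta/2}\frac2n\comp_\eta(\F)+\gamma$.
\end{corollary}
\begin{proof}
Since $\log u\le u-1$, and $e^{x}\le1+x+x^2$ for $|x|\le1$,
\[
\ann_\eta(f)\;\ge\; r_f-\eta\E_P[R_f^2]\;\ge\; r_f-\tfrac12\gamma^{1-\beta}r_f^\beta\;\ge\;\tfrac12(r_f-\gamma).
\]
Insert this in Theorem~\ref{thm:first}. For ERM take $w\equiv1$. Then $R_{\hat f}(z^n)\le0$ and $\Sh(\F,\hat f,1)=\int q_{\hat f(z^n)}(z^n)\,d\nu^n\le\Sh(\F)$.
\end{proof}

\section{Second Main Result: Bounds on the Maximal Complexity}

\subsection{From NML complexity to Rademacher complexity}\label{sec:proof}

Fix any $f_0\in\F$ and let $\G:=\{\ell_{f_0}-\ell_f:f\in\F\}$. In the following theorem the sample is i.i.d.\ from $Q_{f_0}$. With independent uniform signs $\epsilon_i$, define
\[
T_n:=\sup_{h\in\G}\sum_{i=1}^n\bigl(h(Z_i)-\E h(Z_i)\bigr),\qquad
\rad_n(\G):=\E\sup_{h\in\G}\Bigl|\frac1n\sum_{i=1}^n\epsilon_ih(Z_i)\Bigr| .
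\]
GM call $\E[T_n]$ the \emph{$H$-local complexity}.

\begin{theorem}\label{thm:main}
Under \eqref{A1}, for all $\eta>0$, $n\ge1$ and $f_0\in\F$,
\begin{equation}\label{eq:main}
\comp_\eta(\F)\;\le\;e^\eta\E[T_n]\;\le\;2e^\eta n\,\rad_n(\G).
\end{equation}
The same holds with any nonempty subset of $\F$ in place of $\F$.
\end{theorem}

Since $T_n\ge0$, and $e^\eta<3$ for $\eta\le1$, the theorem implies both inequalities in \eqref{eq:GM}, whatever the value of $\sigma$.

The proof has three steps. The first two take place in the following setting. Let $Z,Z_1,\dots,Z_n$ be i.i.d.\ from any distribution, let $b>0$, and let $Y_f:\Z\to[0,b]$ for $f\in\F$. Put
\[
K:=e^b,\qquad m_f:=\E Y_f(Z),\qquad c_f:=\log\E e^{Y_f(Z)} .
\]
Thus $Y_f-c_f$ is a log-likelihood ratio and $Y_f-m_f$ is its centered version.

\paragraph{First step: One outcome.}

\begin{lemma}\label{lem:one}
For every bounded family of real numbers $(a_f)_{f\in\F}$,
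\[
\log\E\exp\sup_f\bigl\{a_f+Y_f(Z)-c_f\bigr\}\;\le\;\E\sup_f\bigl\{a_f+K\bigl(Y_f(Z)-m_f\bigr)\bigr\}.
\]
\end{lemma}
\begin{proof}
The exponential function has slope at most $K$ on $(-\infty,b]$, and $\log u\le u-1$. So for bounded random variables $U\le V\le b$ with $\E e^U=1$,
\begin{equation}\label{eq:slope}
\log\E e^V\;\le\;\E\bigl[e^V-e^U\bigr]\;\le\;K\E[V-U].
\end{equation}
We use this twice. First, $U=0$ and $V=Y_f$ give $c_f\le Km_f$. Jensen's inequality gives $m_f\le c_f$. With $d_f:=c_f-m_f$ and $\theta:=K/(K-1)$, these two facts read
\[
0\le\theta d_f\le c_f .
\]

We may assume that $a_f-\theta d_f$ attains its supremum at some $g\in\F$. Indeed, this can be arranged by raising one offset by an arbitrarily small amount, which changes each side of the lemma by at most that amount. Subtracting a constant from all offsets, we may also assume $a_g=0$. Then, for every $f$,
\begin{equation}\label{eq:pivot}
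a_f\;\le\;\theta(d_f-d_g)\;\le\;c_f .
\end{equation}

Now take $U:=Y_g-c_g$ and $V:=\sup_f\{a_f+Y_f-c_f\}$. We have $U\le V$ because $a_g=0$, and $V\le b$ because $a_f\le c_f$. Moreover $\E e^U=1$ and $\E U=-d_g$. By \eqref{eq:slope},
\[
\log\E e^V\;\le\;K(\E V+d_g)\;=\;\E\sup_f\bigl\{Ka_f-K(d_f-d_g)+K(Y_f-m_f)\bigr\}.
\]
The first inequality in \eqref{eq:pivot} says exactly that $Ka_f-K(d_f-d_g)\le a_f$.
\end{proof}

\paragraph{Second step: Induction on the sample size.}

\begin{lemma}\label{lem:many}
For every $n\ge1$ and every bounded family $(a_f)_{f\in\F}$,
\[
\log\E\exp\sup_f\Bigl\{a_f+\sum_{i=1}^n\bigl(Y_f(Z_i)-c_f\bigr)\Bigr\}
\;\le\;\E\sup_f\Bigl\{a_f+K\sum_{i=1}^n\bigl(Y_f(Z_i)-m_f\bigr)\Bigr\}.
\]
\end{lemma}
\begin{proof}
The case $n=1$ is Lemma~\ref{lem:one}. Write $u_f:=Y_f-c_f$ and $x_f:=K(Y_f-m_f)$, and extend both to samples by summation. Let $\E'$ integrate over $Z^{n-1}$ and $\E''$ over $Z_n$. The left side is
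\begin{align*}
\log\E'\E''\exp\sup_f&\bigl\{a_f+u_f(Z^{n-1})+u_f(Z_n)\bigr\}\\
&\le\log\E'\exp\E''\sup_f\bigl\{a_f+u_f(Z^{n-1})+x_f(Z_n)\bigr\}\\
&\le\E''\log\E'\exp\sup_f\bigl\{a_f+u_f(Z^{n-1})+x_f(Z_n)\bigr\}\\
&\le\E''\E'\sup_f\bigl\{a_f+x_f(Z^{n-1})+x_f(Z_n)\bigr\}.
\end{align*}
The first inequality is Lemma~\ref{lem:one} with offsets $a_f+u_f(Z^{n-1})$. The third is the induction hypothesis with offsets $a_f+x_f(Z_n)$. The second is Jensen's inequality: if $H$ is bounded and $\Lambda:=\log\E'e^H$, then $\E'e^{\E''[H-\Lambda]}\le\E''\E'e^{H-\Lambda}=1$, that is, $\log\E'e^{\E''H}\le\E''\Lambda$.
\end{proof}

\paragraph{Third step: Substituting the losses.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:many} under $Q_{f_0}$ with $a_f=0$, $b=\eta$ and
\begin{equation}\label{eq:Y}
Y_f:=\eta\bigl(\tfrac12+\ell_{f_0}-\ell_f\bigr)\in[0,\eta].
\end{equation}
The ratio $q_f/q_{f_0}$ is proportional to $e^{Y_f}$ and has mean one under $Q_{f_0}$, so it equals $e^{Y_f-c_f}$. The left side of the lemma is therefore $\log\Sh(\F)$, and the right side is $\eta e^\eta\E[T_n]$. This is the first inequality in \eqref{eq:main}.

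The second is the usual symmetrization. If $\bar Z^n$ is an independent copy of $Z^n$, then
\[
\E[T_n]\le\E\sup_{h\in\G}\sum_i\bigl(h(Z_i)-h(\bar Z_i)\bigr)
=\E\sup_{h\in\G}\sum_i\epsilon_i\bigl(h(Z_i)-h(\bar Z_i)\bigr)\le2n\,\rad_n(\G).
\]
We never used $f^*\in\F$, so the proof also applies to subsets.
\end{proof}

\subsection{From Rademacher complexity to excess risk bounds}

Partition $\F$ into nonempty cells $\F_1,\dots,\F_N$ and choose $f_j\in\F_j$. Define $\G_j$ and $T_n^{(j)}$ as above for the pair $(\F_j,f_j)$, with the sample drawn from $Q_{f_j}$.

\begin{corollary}\label{cor:cover}
For every $\eta>0$,
\[
\comp_\eta(\F)\;\le\;\frac{\log N}\eta+e^\eta\max_j\E\bigl[T_n^{(j)}\bigr]
\;\le\;\frac{\log N}\eta+2e^\eta n\max_j\rad_n(\G_j).
\]
In the setting of Corollary~\ref{cor:risk}, ERM consequently satisfies
\begin{equation}\label{eq:erm}
r_{\hat f}\;\esi_{n\eta/2}\;\frac{2\log N}{n\eta}+\frac{2e^\eta}{n}\max_j\E\bigl[T_n^{(j)}\bigr]+\gamma .
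\end{equation}
\end{corollary}
\begin{proof}
As in \citet{OH}, $\Sh(\F)\le\sum_j\Sh(\F_j)\le N\max_j\Sh(\F_j)$. Apply Theorem~\ref{thm:main} to each cell.
\end{proof}

For the Voronoi cells of an $(\varepsilon/2)$-net in $L_2(P)$, this is GM's corollary to their second main result, without its term $n\eta\sigma^2$. Their rate calculations therefore apply unchanged.

For example, for classes with polynomial entropy of exponent $\rho\in(0,1)$, GM use chaining bounds of \citet{Koltchinskii} and \citet{MN} to verify that, for $\eta\le1$ and up to constants depending on the class and the loss,
\[
\log N\lesssim\varepsilon^{-2\rho},\qquad
\max_j\E\bigl[T_n^{(j)}\bigr]\lesssim\sqrt n\,\varepsilon^{1-\rho}+n^{\rho/(1+\rho)}.
\]
Given these estimates, choose $\gamma=n^{-1/(2-\beta+\beta\rho)}$ and $\varepsilon=(\eta\sqrt n)^{-1/(1+\rho)}$. Then $\eta\asymp\gamma^{1-\beta}$, and every term on the right of \eqref{eq:erm} is $O(\gamma)$. With $\kappa=1/\beta$ this is their rate $n^{-\kappa/(2\kappa-1+\rho)}$.

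\section{Properties and Applications}\label{sec:app}

A variance term does have a place in the comparison of $\comp_\eta(\F)$ with $\E[T_n]$, namely in the lower bound. Also, the factor in Theorem~\ref{thm:main} must grow exponentially with $\eta$. Both facts are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=(\roman*)]
\item For $\eta\le1$, $\;\comp_\eta(\F)\ge\E[T_n]-n\eta\sup_f\Var_{Q_{f_0}}[\ell_f-\ell_{f_0}]$.
\item For each $\eta>0$ there is a sequence of finite problems satisfying \eqref{A1}, with $n=L=1$, along which
\[
\frac{\sigma^2}{\E[T_1]}\to0,\qquad\frac{\comp_\eta(\F)}{\E[T_1]}\to\frac{e^{\eta/2}-1}{\eta/2}.
\]
In particular, \eqref{eq:GM} can fail at $\eta=4$.
\end{enumerate}
\end{proposition}

\subsection{Penalized ERM and Luckiness NML}
Let $\Gamma:\F\to\mathbb R$ be a bounded penalty. GM analyze a $\Gamma$-penalized estimator $\hat f$ through the luckiness function $w(z^n,f)=e^{-\Gamma(f)}$. For this choice, $\Sh(\F,\hat f,w)\le\int\sup_fe^{-\Gamma(f)}q_f(z^n)\,d\nu^n$. Lemma~\ref{lem:many}, with \eqref{eq:Y} and $a_f=-\Gamma(f)$, gives
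\[
\frac1\eta\log\Sh(\F,\hat f,w)\;\le\;\E\sup_f\Bigl\{e^\eta\sum_{i=1}^n\bigl(h_f(Z_i)-\E h_f(Z_i)\bigr)-\frac{\Gamma(f)}\eta\Bigr\},
\]
where $h_f:=\ell_{f_0}-\ell_f$ and the expectations are under $Q_{f_0}$.

\subsection{A Talagrand-Type Inequality as a Consequence}
Let $\mathcal H$ be a class of $[0,1]$-valued functions whose variances are at most $s^2$, with $s>0$. For an i.i.d.\ sample, put $W:=\sup_{h\in\mathcal H}\sum_i(h(Z_i)-\E h(Z_i))$. Apply Lemma~\ref{lem:many} with zero offsets, $Y_h=\lambda h$ and $b=\lambda>0$. Expanding the exponential shows that $c_h-m_h\le s^2(e^\lambda-1-\lambda)$, and so
\[
\log\E e^{\lambda W}\;\le\;\lambda e^\lambda\E W+ns^2(e^\lambda-1-\lambda).
\]
Let $v:=ns^2+2\E W$. For $\lambda<2$, a comparison of power series bounds the right side by $\lambda\E W+v\lambda^2/(2-\lambda)$. Markov's inequality at $\lambda=2t/(2v+t)$ then yields
\[
\Pr\bigl(W\ge\E W+t\bigr)\le\exp\Bigl(-\frac{t^2}{2v+t}\Bigr)\qquad(t>0).
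\]
The variance factor $v$ is that of \citet{Bousquet}. His inequality is sharper: it has $2t/3$ in place of $t$ in the denominator, and it holds under a weaker boundedness assumption.

\section{Discussion and Future Work}\label{sec:disc}

We know of no earlier proof of \eqref{eq:GM} that avoids Talagrand's inequality. One could try to shorten GM's argument by choosing a different proof of that inequality. The entropy method of \citet{Ledoux96} has a compact exposition in \citet{Ledoux19}, which does not aim at sharp constants. \citet{Panchenko} reduces the problem by symmetrization to Talagrand's concentration inequality on the discrete cube. \citet{Samson} obtains deviation bounds for suprema from infimum-convolution inequalities for product measures. Each route first needs a general inequality on product spaces, and each leaves a variance to be estimated. The proof above needs only \eqref{eq:slope} and Jensen's inequality, and no second moment appears in it.

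Several of its ingredients are old. The exchange of expectations in Lemma~\ref{lem:many} is the standard way to tensorize infimum-convolution inequalities, in the tradition of \citet{Maurey} and \citet{BG}; in method, Samson's work is the closest to ours. Replacing one coordinate at a time, with the others absorbed into offsets, is familiar from the contraction principle \citep{LT}. Comparing a supremum with a maximizer chosen without seeing one coordinate is common in the entropy method. It appears, for instance, in \citet{KR}, who also compensate each function by its log-Laplace transform in their study of the lower tail. What appears to be new is Lemma~\ref{lem:one}, and within it the choice of $g$ as the maximizer of $a_f-\theta d_f$. Here $d_f$ is a KL divergence, and the weight $\theta$ is what makes these divergences cancel.

The closest earlier statement is Gaussian. For a bounded centered Gaussian process $(G_t)$, McMullen's inequality for the Wills functional, in the form given by \citet{Vitale}, reads
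\[
\log\E\exp\sup_t\bigl\{G_t-\tfrac12\Var G_t\bigr\}\le\E\sup_tG_t .
\]
\citet{Mourtada} identifies the left side as a minimax regret and characterizes it, up to constants, by covering numbers and local Gaussian widths. Lemma~\ref{lem:many} has the same shape, with a factor $K$ that tends to $1$ as the range of the summands shrinks. The principle that a negative drift can absorb the variance term also underlies the concentration inequality of \citet{KRV} for offset multiplier processes.

We leave two questions. The best factor in the first inequality of Theorem~\ref{thm:main} lies between $(e^{\eta/2}-1)/(\eta/2)$ and $e^\eta$, and we have not determined it. It would also be useful to find a version of Lemma~\ref{lem:one} for unbounded losses, since the induction uses boundedness only for integrability.

\section*{Glossary}
\begin{center}
\begin{tabular}{ll}
\hline
$R_f$, $r_f$, $\ann_\eta(f)$ & excess loss, excess risk, annealed excess risk\\
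$Q_f$, $q_f$ & $P$ tilted by $e^{-\eta R_f}$, and its density\\
$\Sh(\F)$, $\comp_\eta(\F)$ & Shtarkov integral, and $\eta^{-1}\log\Sh(\F)$\\
$\E[T_n]$, $\rad_n(\G)$ & $H$-local and Rademacher complexity, under $Q_{f_0}$\\
$m_f$, $c_f$, $d_f$ & $\E Y_f$, $\;\log\E e^{Y_f}$, $\;c_f-m_f$\\
$K$, $\theta$ & $e^b$, $\;K/(K-1)$\\
$U\esi_\lambda V$ & $\E_P[e^{\lambda(U-V)}]\le1$\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app:proofs}

(i) Take $Y_f$ as in \eqref{eq:Y} and work under $Q_{f_0}$. Since $|Y_f-m_f|\le1$, the inequality $e^x\le1+x+x^2$ gives
\[
d_f=\log\E e^{Y_f-m_f}\le\Var Y_f=\eta^2\Var[\ell_f-\ell_{f_0}].
\]
By Jensen's inequality,
\[
\log\Sh(\F)\;\ge\;\E\sup_f\Bigl\{\sum_{i=1}^n\bigl(Y_f(Z_i)-m_f\bigr)-nd_f\Bigr\}\;\ge\;\eta\E[T_n]-n\sup_fd_f .
\]
Divide by $\eta$.

\medskip\noindent
(ii) Let $\Z=\{0,1,\dots,M\}$ and $\delta\in(0,1)$, with $P(0)=1-\delta$ and $P(j)=\delta/M$ for $j\ge1$. Use GM's direct parameterization $\ell_f=f$, for which $L=1$. Let $\F$ consist of
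\[
f_0:=0,\qquad f_j(z):=\tfrac12\bigl(\delta/M-\mathbf 1\{z=j\}\bigr)\quad(1\le j\le M).
\]
Then \eqref{A1} holds. All risks are zero, so we may take $f^*=f_0$, and then $Q_{f_0}=P$. The $L_2(P)$ diameter of $\F$ is at most $\sqrt{\delta/M}$, and for $j\ge1$,
\[
\frac{q_{f_j}(z)}{p(z)}=\frac{e^{(\eta/2)\mathbf 1\{z=j\}}}{1+(\delta/M)(e^{\eta/2}-1)} .
\]
As $M\to\infty$ with $n=1$, we therefore have
\[
\sigma\to0,\qquad\E[T_1]\to\delta/2,\qquad\Sh(\F)\to1+\delta(e^{\eta/2}-1).
\]
Now let $\delta\to0$ and pass to a diagonal sequence. At $\eta=4$ the limiting ratio is $(e^2-1)/2>3$. \qed

\end{document}
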